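# Scale-and-Sign Atom Selection for Greedy Matrix Completion on Arbitrary Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the atom selection step of greedy matrix completion. Shen *et al.* proved that their Optimal Atom strategy fits the observed residual within a factor $1+C\mu$ of the error of its leading singular component, assuming random sampling, $\mu$-incoherence, and a small, entrywise bounded tail. We give a polynomial time initialization that needs none of these assumptions. On every observation pattern and every residual, its factor is $O(\sqrt{\log(2+\mu/G)}+(\log n)^{1/4})$, where $G$ is the noise-to-signal ratio. The factor is also $O(\sqrt n)$ against every rank-one matrix, and it is constant under a constant spectral gap. Under random sampling, with fewer samples and arbitrary noise, it is $1+O(G+\mu\sqrt{\log n/(pm)})$. Under the Unique Games Conjecture, no constant factor is possible on arbitrary patterns, even for nonnegative data.

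## 1 Introduction

Low rank matrix completion asks for a low rank matrix that fits a set $\Omega$ of observed entries. Greedy algorithms build the solution from rank-one *atoms*, alternating between selecting an atom and refining the weights [Shalev-Shwartz *et al.*, 2011; Wang *et al.*, 2014]. The Optimal Atom (OA) strategy of [Shen *et al.*, 2015] selects the atom by alternating minimization of the error on $\Omega$.

Let $L$ be the $m\times n$ matrix underlying the residual, $\mathcal S_1(L)$ its leading singular component, and $\mathcal S_2(L)=L-\mathcal S_1(L)$. Theorem 1 of Shen *et al.* bounds the error of OA by
$$(1+C\mu)\,\|\mathcal P_\Omega(\mathcal S_2(L))\|_F. \tag{1}$$
It assumes that $\mathcal S_1(L)$ is $\mu$-incoherent, that the entries of $\mathcal S_2(L)$ are $O(\sigma_1/n)$, and that $G=\|\mathcal P_\Omega(\mathcal S_2(L))\|_F/(\sigma_1\sqrt p)\le\sqrt3/\mu$. Entries must be sampled independently with probability
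$$p\gtrsim \frac{\mu^4\log n\,\log(1/\mu G)}{m\min\{1,n(\mu G)^4\}}.$$

Completion of incoherent matrices from random entries is now well understood [Keshavan *et al.*, 2010; Jain *et al.*, 2013; Kelner *et al.*, 2023], down to the optimal sample size for exact recovery [Hariri, 2026]. Randomness can be replaced by a spectral condition if incoherence is kept [Li *et al.*, 2016].

Much less is known on arbitrary patterns, where finding the optimal atom is NP-hard [Gillis and Glineur, 2011]. Relative error guarantees require a structured mask [Razenshteyn *et al.*, 2016] or binary factors [Beckerleg and Thompson, 2019]. Other algorithms increase the rank and incur additive error [Musco *et al.*, 2021; Bhaskara *et al.*, 2021]. The closest results concern recovery of a whole rank-one matrix from a connected pattern. The bound of [Cosse and Demanet, 2018] amplifies noise by $C_0(m+n)^{7/2}$, where $C_0$ depends on the entries. The bounds of [Hendrickx *et al.*, 2020] need small perturbations or known upper and lower bounds on the entries. To our knowledge, no polynomial time approximation factor depending only on the dimensions was known for the optimal atom.

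In this paper, we fit the magnitudes and the signs of the atom separately. Magnitudes come from matrix scaling applied to the *squared* data, and signs come from a cut problem. Our contributions are the following.

- **Every pattern and every residual (Theorem 1).** We remove all hypotheses of (1), with factor $O(\sqrt{\log(2+\mu/G)}+(\log n)^{1/4})$. The second term disappears for nonnegative data. The factor is also $O(\sqrt m+(\log n)^{1/4})$, and it is $O(\lambda^{-1/2})$ for a weighted spectral gap $\lambda$. These last two bounds involve neither $\mu$ nor $\sigma_1$.
- **Random patterns (Theorem 2).** For $p\ge C\mu^2\log n/m$ and arbitrary noise, the factor is $1+C\min\{1,\,G+\mu\sqrt{\log n/(pm)}\}$. When $G\le\sqrt3/\mu$ and $p\ge C\mu^4\log n/m$, this replaces $1+C\mu$ by $1+C/\mu$.
- **Lower bounds (Theorem 3).** Under the Unique Games Conjecture, our dimension-free factor for signed data is optimal up to a constant. For nonnegative data, a power of the logarithm is necessary.

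Like (1), these bounds concern the error on $\Omega$. They hold for OA with our initialization, which uses convex programming and costs more than the original one.

## 2 Preliminaries

Let $2\le m\le n$. We view the nonempty set $\Omega$ as the edges $e=(i,j)$ of a bipartite graph whose vertex set $V$ consists of the rows and the columns. Write $\|A\|_\Omega=\|\mathcal P_\Omega(A)\|_F$, with inner product $\langle\cdot,\cdot\rangle_\Omega$, and write $\|A\|_\infty$ for the largest absolute entry. Given a residual $R=\mathcal P_\Omega(L)$ with rational entries, the optimal atom problem is
$$\inf_{u,v}\ \|R-uv^\top\|_\Omega .$$

The infimum need not be attained, so the algorithm also receives a tolerance $\varepsilon>0$. Polynomial time means polynomial in the input size and $\log(1/\varepsilon)$. A *benchmark* is a matrix $X=ab^\top$ together with a number
$$\nu\ge\max\{\|R-X\|_\Omega,\ \varepsilon\}.$$
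The algorithm does not know the benchmark. We put
$$N=R-X,\qquad \Gamma=\frac{\sqrt{|\Omega|}\,\|X\|_\infty}{\nu},\qquad d_w=\sum_{e\ni w}X_e^2\quad(w\in V).$$
The *volume* of a vertex set is the sum of its $d_w$.

We call $X$ *$\mu$-incoherent* if $\|a\|_\infty\le\mu\|a\|/\sqrt m$ and $\|b\|_\infty\le\mu\|b\|/\sqrt n$. In that case $\Gamma\le\mu^2/G$, where $G=\nu/(\sigma_1(X)\sqrt p)$ and $p=|\Omega|/mn$. The benchmark in (1) is $X=\mathcal S_1(L)$, for which $\|N\|_\Omega=\|\mathcal S_2(L)\|_\Omega$.

We write $[t]_\beta$ for $t$ clipped to $[-\beta,\beta]$, and set $\operatorname{sgn}0=1$. The letters $C,c$ denote positive absolute constants. A median lies within one standard deviation of the mean, so a $d$-weighted median $t_0$ of $f\in\mathbb R^V$ satisfies
$$\sum_w d_w(f_w-t_0)^2\le2\min_t\sum_wd_w(f_w-t)^2. \tag{2}$$

Min UnCut asks for the fewest edges whose deletion makes a graph bipartite. On $k$ vertices it has a randomized polynomial time $O(\sqrt{\log k})$-approximation [Agarwal *et al.*, 2005].

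This gives an $O(\sqrt{\log n})$-approximation for the violated weight in a weighted system of constraints $s_is_j=\pm1$, $(i,j)\in\Omega$. Satisfiable systems are solved by propagation. Otherwise, guess the largest weight $W$ violated by an optimum, cap the weights at $Cn^3W$, and round them up to multiples of $W/n^2$. Replace each unit of weight by a new path, of length two for equal signs and three for opposite signs. Rounding at most doubles the optimum, and the approximate solution violates no capped constraint.

## 3 Methodology

### 3.1 Scale and Sign

For $s,t>0$, let
$$D(s,t)=t^2-s^2+2s^2\log(s/t),$$
the generalized Kullback–Leibler divergence between $s^2$ and $t^2$. The *scaling* of a positive vector $r\in\mathbb R^\Omega$ is $y_e=\exp(\xi_i-\xi_j)$, where $\xi\in\mathbb R^V$ minimizes the convex function
$$F(\xi)=\sum_{e\in\Omega}D\big(r_e,\exp(\xi_i-\xi_j)\big).$$
This is classical matrix scaling [Sinkhorn, 1967; Csiszár, 1975]. Rank-one fitting with missing data under this divergence is studied in [Ghalamkari and Sugiyama, 2022]. We apply it to squares because Hellinger distance between squares is Euclidean distance between magnitudes.

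For the signs, let $\chi_e=\operatorname{sgn}R_e$. For unit vectors $(g_w)_{w\in V}$, define
$$Q(g)=\sum_{e\in\Omega}R_e^2\,\|g_i-\chi_eg_j\|^2 .$$
Minimizing $Q$ is the semidefinite program of [Goemans and Williamson, 1995]. For $s\in\{\pm1\}^V$, the value $Q(s)$ is four times the violated weight of the constraints $s_is_j=\chi_e$ with weights $R_e^2$.

Put $u_i=s_i\exp(\xi_i)$ and $v_j=s_j\exp(-\xi_j)$. The triangle inequality through the matrix $(s_is_j|R_{ij}|)$ separates the two problems:
$$\|R-uv^\top\|_\Omega\le\sqrt{Q(s)}+\big\||R|-y\big\|_\Omega\le\sqrt{Q(s)}+\nu+\big\|y-|X|\big\|_\Omega. \tag{3}$$

### 3.2 Clipped Sweep

To sharpen the constant on random patterns, we add one sweep of alternating minimization with clipping. Clipping is a standard way to keep iterates incoherent [Jain *et al.*, 2013; Li *et al.*, 2016]. Given $v$ and thresholds $\alpha,\beta$, set
$$v'=[v]_\beta,\qquad \bar u\in\operatorname*{argmin}_{\|u\|_\infty\le\alpha}\|R-uv'^\top\|_\Omega,\qquad \bar v\in\operatorname*{argmin}_{v}\|R-\bar uv^\top\|_\Omega. \tag{4}$$
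Both problems split into scalar least squares problems.

**Algorithm 1 (Scale-and-Sign).** Input: $\Omega$, $R$, $\varepsilon$.

1. Let $\varepsilon_0=\varepsilon/|\Omega|$. For $\tau=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$, up to the first $\tau\ge\|R\|_\infty$, compute to accuracy $\varepsilon$ the scaling of $r_e=\min\{\tau,\max\{\varepsilon_0,|R_e|\}\}$.
2. Find unit vectors $g$ minimizing $Q$ to accuracy $\varepsilon^2$. Let $s$ have the least $Q(s)$ among:
   - the all-ones vector;
   - the vectors $(\operatorname{sgn}\langle g_w,g_{w_0}\rangle)_w$ for $w_0\in V$;
   - $C\log n$ random hyperplane roundings of $g$;
   - $C\log n$ runs of the Min UnCut approximation.
3. Combine $s$ with each scaling. Let $uv^\top$ be the resulting atom of least error.
4. Run (4) for all $\alpha=2^k|u_i|$ and $\beta=2^l|v_j|$, over all $i,j$ and all integers $|k|,|l|\le\log_2(12n)$.
5. Return the atom $Y$ of least error from steps 3 and 4.

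Alternating minimization never increases the error. Hence every bound below also holds for OA initialized at $Y$.

## 4 Analysis

We first bound the two terms in (3) on an arbitrary pattern, and then turn to random patterns. One of the bounds uses the gap of a signal-weighted Laplacian. A related gap appears in [Demanet and Jugnon, 2013].

**Definition 1 (gap).** *The pair $(\Omega,X)$ has gap $\lambda\in[0,1]$ if, for all $f\in\mathbb R^V$,*
$$\lambda\min_t\sum_wd_w(f_w-t)^2\le\sum_{e\in\Omega}X_e^2(f_i-f_j)^2 .$$

Every pair has gap $0$, and we read $1/0$ as $\infty$. The first lemma is a standard comparison of Kullback–Leibler and Hellinger distances; see [Birgé and Massart, 1998].

**Lemma 1.** *For $s,t>0$, we have $(s-t)^2\le D(s,t)\le2\big(1+\log_+(s/t)\big)(s-t)^2$.*

*Proof.* By homogeneity, take $t=1$. The lower bound is equivalent to $s\log s\ge s-1$.

For $s\le1$, the function $2(s-1)^2-D(s,1)$ vanishes at $1$ and has derivative $4(s-1-s\log s)\le0$. For $s\ge1$, the upper bound minus $D(s,1)$ equals $(3s-1)(s-1)-2(2s-1)\log s$. This function and its derivative vanish at $1$, and its second derivative is $6-4/s-2/s^2\ge0$. □

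**Lemma 2.** *The scaling $y$ exists and satisfies*
$$\sum_{e\ni w}y_e^2=\sum_{e\ni w}r_e^2\qquad(w\in V). \tag{5}$$
*A positive rank-one matrix within distance $\varepsilon$ of $y$ on $\Omega$ can be found in polynomial time.*

*Proof.* Let $\ell=1+\max_e|\log r_e|$. Suppose two consecutive values in the sorted list of the $\xi_w$ differ by more than $\ell$. Lower all values above this jump equally until the jump is $\ell$. Each affected $\xi_i-\xi_j$ moves toward $\log r_e$ without passing it, so $F$ does not increase. Thus $F$ has a global minimizer $\xi$ in the box $[0,(m+n)\ell]^V$. Its vanishing gradient gives (5).

For any $\tilde\xi$ with edge values $\tilde y$, equation (5) and Lemma 1 give
$$F(\tilde\xi)-F(\xi)=\sum_eD(y_e,\tilde y_e)\ge\|y-\tilde y\|^2 .$$
It therefore suffices to minimize $F$ over the box to accuracy $\varepsilon^2$. The logarithm of its Lipschitz constant there is polynomially bounded, so the ellipsoid method takes polynomial time. □

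The next lemma shows that scaling is stable under arbitrary Euclidean perturbations of the data.

**Lemma 3.** *Let $x_e=|X_e|$, let $r$ be positive with $\|r-x\|\le\Delta$, where $\Delta>0$, and let $y$ be the scaling of $r$.*

*(a) If every $r_e\le2\|X\|_\infty$, then $\|y-x\|^2\le C\Delta^2\log\big(2+\sqrt{|\Omega|}\,\|X\|_\infty/\Delta\big)$.*

*(b) $\|y-x\|^2\le16m\Delta^2$.*

*(c) If $(\Omega,X)$ has gap $\lambda>0$, then $\|y-x\|^2\le308\Delta^2/\lambda$.*

*Proof.* (a) Put $T=\|X\|_\infty$ and $\gamma=\min\{1,\Delta/(T\sqrt{|\Omega|})\}$. Define
$$a'_i=\max\{|a_i|,\gamma\|a\|_\infty\},\qquad b'_j=\max\{|b_j|,\gamma\|b\|_\infty\},\qquad x'_e=a'_ib'_j .$$
Then $|x'_e-x_e|\le2\gamma T$, so $\|r-x'\|\le3\Delta$. Also $r_e/x'_e\le2/\gamma^2$. By Lemma 1 and the optimality of $y$,
$$\|y-r\|^2\le\sum_eD(r_e,y_e)\le\sum_eD(r_e,x'_e)\le18\big(1+\log(2/\gamma^2)\big)\Delta^2 .$$
The triangle inequality proves (a).

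For the other parts, define
$$z_i=\xi_i-\log|a_i|,\qquad z_j=\xi_j+\log|b_j|,$$
allowing infinite values. Then $\theta_e=z_i-z_j=\log(y_e/x_e)\in(-\infty,\infty]$. Fix a real level $t$ and put
$$\psi_w=[z_w-t]_1,\qquad \phi_e=\psi_i-\psi_j,\qquad E=\sum_e|y_e^2-x_e^2|\,|\phi_e| .$$
Clipping is monotone and 1-Lipschitz. Hence $(y_e^2-x_e^2)\phi_e\ge0$ and $|\phi_e|\le\min\{2,|\theta_e|\}$. It follows that
$$|y_e^2-x_e^2|\ge x_e^2\big(1-\exp(-2|\phi_e|)\big)\ge x_e^2|\phi_e|/3,$$
so $\sum_e x_e^2\phi_e^2\le3E$.

By (5), $\sum_e(y_e^2-r_e^2)\phi_e=0$. Using $r_e^2-x_e^2=(r_e-x_e)^2+2x_e(r_e-x_e)$ and Cauchy–Schwarz,
$$E=\sum_e(r_e^2-x_e^2)\phi_e\le2\Delta^2+2\Delta\sqrt{3E}\le8\Delta^2+E/2 .$$
Thus, at every level $t$,
$$E\le16\Delta^2,\qquad\sum_ex_e^2\phi_e^2\le48\Delta^2. \tag{6}$$
We also have
$$(y_e-x_e)^2=|y_e^2-x_e^2|\tanh(|\theta_e|/2)\le|y_e^2-x_e^2|\min\{1,|\theta_e|\}. \tag{7}$$

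(b) It suffices to treat $\Delta=\|r-x\|$, and by continuity we may assume that $a,b$ have no zero coordinates. For a row $i$, take $t=z_i$. Every edge of this row has $|\phi_e|=\min\{1,|\theta_e|\}$. By (6) and (7), the row contributes at most $16\Delta^2$. Now sum over the rows.

(c) Let $t$ be a $d$-weighted median of $z$. It is finite because $z_w$ is finite whenever $d_w>0$; if $d=0$, take any $t$. Then $0$ is a median of $\psi$. By (2), Definition 1 and (6), the set $S=\{w:|z_w-t|>1\}$ has volume at most $96\Delta^2/\lambda$.

Edges avoiding $S$ have $\phi_e=\theta_e$, so they contribute at most $16\Delta^2$. By (5), edges meeting $S$ contribute at most
$$\sum_{w\in S}\sum_{e\ni w}(y_e^2+x_e^2)=\sum_{w\in S}\sum_{e\ni w}(r_e^2+x_e^2)\le3\operatorname{vol}(S)+4\Delta^2 .$$
Adding the two contributions proves (c). □

The analysis of the signs follows [Goemans and Williamson, 1995] for hyperplane rounding, and the idea of [Arora *et al.*, 2008] for rounding around one vertex.

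**Lemma 4.** *For every benchmark with gap $\lambda$, the signs in step 2 satisfy $Q(s)\le C\nu^2/\lambda$. With probability at least $1-n^{-3}$, they also satisfy $Q(s)\le C\min\{\sqrt{\log n},1+\Gamma\}\,\nu^2$ for every benchmark.*

*Proof.* Let $s^*=(\operatorname{sgn}a,\operatorname{sgn}b)$. If $s_i^*s_j^*\ne\chi_e$, then $R_eX_e\le0$, so $R_e^2+X_e^2\le N_e^2$. Hence $Q(s^*)\le4\nu^2$ and $Q(g)\le5\nu^2$. The Min UnCut approximation therefore gives the bound $C\sqrt{\log n}\,\nu^2$.

A random hyperplane violates the constraint on $e$ with probability $\angle(g_i,\chi_eg_j)/\pi\le\|g_i-\chi_eg_j\|/2$. So the expected value of $Q$ after rounding is at most $2\|R\|_\Omega\sqrt{Q(g)}$, and $\|R\|_\Omega\le(1+\Gamma)\nu$. Repetition gives the stated probability. The success events do not depend on the benchmark.

For the gap bound, put $g'_w=s_w^*g_w$. On edges satisfied by $s^*$, we have $\|g'_i-g'_j\|=\|g_i-\chi_eg_j\|$ and $X_e^2\le2R_e^2+2N_e^2$. On the other edges, $X_e^2\le N_e^2$. Thus
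$$\sum_eX_e^2\|g'_i-g'_j\|^2\le2Q(g)+8\nu^2\le18\nu^2 .$$
Apply Definition 1 to each coordinate, and average over $w_0$ with weights $d$. Some $w_0$ satisfies
$$\sum_wd_w\|g'_w-g'_{w_0}\|^2\le36\nu^2/\lambda .$$
We have $\operatorname{sgn}\langle g_w,g_{w_0}\rangle=s^*_ws^*_{w_0}$ unless $\|g'_w-g'_{w_0}\|^2\ge2$. The exceptional vertices have volume at most $18\nu^2/\lambda$, so the edges meeting them have $\sum R_e^2\le36\nu^2/\lambda+2\nu^2$. On every other edge, the rounding violates the constraint only if $s^*$ does. □

**Theorem 1.** *Let $\Omega$ and $R$ be arbitrary. Algorithm 1 runs in polynomial time. With probability at least $1-n^{-3}$ over its own randomness, every benchmark $(X,\nu)$ with gap $\lambda\ge0$ satisfies*
$$\|R-Y\|_\Omega\le C\sqrt{K_{\rm mag}+K_{\rm sign}}\;\nu,$$
*where*
$$K_{\rm mag}=\min\{\log(2+\Gamma),\ m,\ 1/\lambda\},\qquad K_{\rm sign}=\min\{\sqrt{\log n},\ 1+\Gamma,\ 1/\lambda\}.$$
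*If $R\ge0$, the term $K_{\rm sign}$ can be omitted. The bound $C\nu/\sqrt\lambda$ holds with probability one.*

*Proof.* Lemma 2 gives the running time of step 1, and the other steps are polynomial. Lemma 4 bounds $Q(s)$, and $Q(s)=0$ if $R\ge0$. Computing a scaling approximately adds at most $\varepsilon\le\nu$ to (3). It remains to find a threshold with $\|y-x\|^2\le CK_{\rm mag}\nu^2$.

Let $T=\|X\|_\infty$. If $\tau\ge T$, or if $\tau$ is the last threshold, then $|r_e-x_e|\le|N_e|+\varepsilon_0$, so $\|r-x\|\le2\nu$. Parts (b) and (c) of Lemma 3, applied at the last threshold, give the bounds $m$ and $1/\lambda$.

For the logarithmic bound, first suppose $T\ge\varepsilon_0$. Take the first threshold $\tau\ge T$, or the last threshold if there is none. Then $r_e\le2T$, and Lemma 3(a) applies. If $T<\varepsilon_0$, take $\tau=\varepsilon_0$. Then $y=r$ is constant and $\|y-x\|\le\varepsilon$. □

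For example, for $R\ne0$ take $X=\mathcal S_1(L)$, $\varepsilon=n^{-10}\|R\|_\infty$ and $\nu=\|\mathcal S_2(L)\|_\Omega+n^{-10}\sigma_1(L)$. Then $\Gamma\le n^{11}$. For every $L$ and every $\Omega$ we obtain
$$\|R-Y\|_\Omega\le C\sqrt{\log n}\,\big(\|\mathcal S_2(L)\|_\Omega+n^{-10}\sigma_1(L)\big).$$

We now consider random patterns. Put $\kappa=\mu\sqrt{\log n/(pm)}$.

**Lemma 5.** *Let $X=ab^\top$ be a fixed $\mu$-incoherent matrix with $\|a\|=\|b\|=1$. Sample entries independently with probability $p$, and assume $\kappa\le c$. With probability at least $1-n^{-3}$, the following hold for all $\delta\in\mathbb R^m$ and $\eta\in\mathbb R^n$.*

*(i) $\|\delta b^\top\|_\Omega^2=(1\pm C\kappa)p\|\delta\|^2$ and $\|a\eta^\top\|_\Omega^2=(1\pm C\kappa)p\|\eta\|^2$.*

*(ii) If $\eta\perp b$, then $|\langle\delta b^\top,a\eta^\top\rangle_\Omega|\le C\kappa p\|\delta\|\|\eta\|$.*

*(iii) If $\|\delta\|_\infty\le10\mu/\sqrt m$ and $\|\eta\|_\infty\le10\mu/\sqrt n$, then*
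$$\|\delta\eta^\top\|_\Omega\le C\sqrt p\,\big(\|\delta\|\|\eta\|+\kappa\|\delta\|+\kappa\|\eta\|\big).$$

*(iv) $(\Omega,X)$ has gap $1/2$.*

*Proof.* Each sum $\sum_{j:(i,j)\in\Omega}b_j^2$ has mean $p$, terms at most $\mu^2/m$, and variance at most $p\mu^2/m$. The same holds for the column sums of $a_i^2$. Bernstein's inequality and a union bound give (i).

The matrix $\mathcal P_\Omega(X)-pX$ is a sum of independent centered matrices of norm at most $\mu^2/m$, with variance parameter at most $p\mu^2/m$. The matrix Bernstein inequality [Tropp, 2012] bounds its operator norm by $C(\kappa+\kappa^2)p$. Since $\langle\delta b^\top,a\eta^\top\rangle_\Omega=\delta^\top\mathcal P_\Omega(X)\eta$, this gives (ii).

There are at most $n^{k+l}$ pairs consisting of $k$ rows and $l$ columns. Chernoff's bound and a union bound therefore give
$$|\Omega\cap(S\times T)|\le C\big(p|S||T|+(|S|+|T|)\log n\big)\quad\text{for all }S,T.$$
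Apply this to $S=\{i:\delta_i^2>s\}$ and $T=\{j:\eta_j^2>t\}$, and integrate over $0\le s\le\|\delta\|_\infty^2$ and $0\le t\le\|\eta\|_\infty^2$. We obtain
$$\|\delta\eta^\top\|_\Omega^2\le Cp\|\delta\|^2\|\eta\|^2+C\log n\,\big(\|\delta\|^2\|\eta\|_\infty^2+\|\eta\|^2\|\delta\|_\infty^2\big),$$
which implies (iii).

For (iv), shift $f$ so that $\sum_jb_j^2f_j=0$, and put $\delta_i=a_if_i$ and $\eta_j=b_jf_j$. By (i) and (ii),
$$\sum_eX_e^2(f_i-f_j)^2=\|\delta b^\top-a\eta^\top\|_\Omega^2\ge(1-C\kappa)p(\|\delta\|^2+\|\eta\|^2)\ge\tfrac12\sum_wd_wf_w^2 .\qquad\square$$

**Theorem 2.** *Let $X$ be a fixed $\mu$-incoherent rank-one matrix, and sample entries independently with probability $p\ge C\mu^2\log n/m$. With probability at least $1-n^{-3}$, the following holds for all $R$ and all $\nu\ge\max\{\|R-X\|_\Omega,\varepsilon\}$. With $G=\nu/(\sigma_1(X)\sqrt p)$,*
$$\|R-Y\|_\Omega\le\big(1+C\min\{1,\,G+\kappa\}\big)\,\nu .$$

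*Proof.* Normalize so that $\|a\|=\|b\|=1$, and hence $\nu=G\sqrt p$. Work on the event of Lemma 5. By (iv) and the proof of Theorem 1, the atom of step 3 satisfies $\|R-uv^\top\|_\Omega\le C\nu$. This settles the case $G\ge c$. Assume from now on that $G$ and $\kappa$ are below a small constant.

*Aligning the factors.* The vectors $u,v$ have no zero coordinates. On vertices with $d_w>0$, put $\rho_i=u_i/a_i$ and $\rho_j=b_j/v_j$. Replacing $(u,v)$ by $(tu,v/t)$ multiplies every $\rho_w$ by $t$ and does not change the atoms in step 4. So we may assume that $1$ is a $d$-weighted median of $|\rho|$.

Let $f_w=[\rho_w]_2$. On edges with $X_e\ne0$,
$$|f_i-f_j|\le4|\rho_i/\rho_j-1|=4|u_iv_j-X_e|/|X_e| .$$
For opposite signs the inequality is immediate. For equal signs it holds because $f_i/f_j$ lies between $1$ and $\rho_i/\rho_j$.

By (iv), $\sum_wd_w(f_w-t)^2\le C\nu^2$ for some $t$. After negating both factors if necessary, $t\ge0$. Then $\sum_wd_w(|f_w|-t)^2\le C\nu^2$, and (2) gives $\sum_wd_w(|f_w|-1)^2\le C\nu^2$. By the triangle inequality,
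$$\sum_wd_w(f_w-1)^2\le C\nu^2. \tag{8}$$

Call $w$ *good* if $d_w>0$ and $|\rho_w-1|\le1/2$. Let $u'$ equal $u$ on good rows and zero elsewhere. By (i), $d_i\ge pa_i^2/2$ and $d_j\ge pb_j^2/2$. Hence (8) gives
$$\|u'-a\|\le CG,\qquad \|u'-a\|_\infty\le\mu/\sqrt m .$$

Good rows carry at least half of $\|a\|^2$, so some $|u_i|$ lies in $[1/(3\sqrt m),2]$. Similarly, some $|v_j|$ lies in $[1/(3\sqrt n),2]$. The sampling condition implies $1\le\mu\le\sqrt m$. Therefore step 4 tries a pair
$$\alpha\in[2\mu/\sqrt m,\,4\mu/\sqrt m],\qquad\beta\in[\mu/\sqrt n,\,2\mu/\sqrt n].$$
We analyze this pair.

*The clipped vector.* Put $\eta=v'-b$. Then $|\eta_j|\le\min\{|v_j-b_j|,\,3\mu/\sqrt n\}$, so
$$\|u'\eta^\top\|_\Omega\le\|u'(v-b)^\top\|_\Omega\le\|uv^\top-X\|_\Omega+\|(u'-a)b^\top\|_\Omega\le C\nu .$$
On the other hand, (i) and (iii) give
$$\|u'\eta^\top\|_\Omega\ge\|a\eta^\top\|_\Omega-\|(u'-a)\eta^\top\|_\Omega\ge\sqrt p\,(\|\eta\|/2-CG).$$
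Thus $\|\eta\|\le CG$.

Let $t=\langle v',b\rangle=1\pm CG$. Replace $(v',\alpha)$ by $(v'/t,t\alpha)$, which leaves the final atom of (4) unchanged. Now $\eta=v'-b$ is orthogonal to $b$, with $\|\eta\|\le CG$ and $\|\eta\|_\infty\le5\mu/\sqrt n$. Moreover, $\mu/\sqrt m\le\alpha\le8\mu/\sqrt m$.

*The sweep.* Put $\delta=\bar u-a$, so $\|\delta\|_\infty\le9\mu/\sqrt m$. Since $a$ is feasible in (4),
$$\|\delta v'^\top\|_\Omega\le2\|R-av'^\top\|_\Omega\le C\nu .$$
By (i) and (iii), the left side is at least $\sqrt p\,(\|\delta\|/2-CG)$. Hence $\|\delta\|\le CG$.

Write $H(u,v)=\|R-uv^\top\|_\Omega^2$. The two minimizations give $H(\bar u,\bar v)\le H(\bar u,b)$ and $H(\bar u,v')\le H(a,v')$. Therefore
$$\begin{aligned}
H(\bar u,\bar v)-H(a,b)&\le H(\bar u,b)-H(a,b)+H(a,v')-H(\bar u,v')\\
&=-2\langle\delta b^\top,a\eta^\top\rangle_\Omega+2\langle N-\delta b^\top-a\eta^\top,\delta\eta^\top\rangle_\Omega-\|\delta\eta^\top\|_\Omega^2\\
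&\le C\kappa pG^2+C\nu\sqrt p\,(G^2+\kappa G)\\
&\le C(G+\kappa)\nu^2,
\end{aligned}$$
where the third line uses (i)–(iii). Since $H(a,b)\le\nu^2$, the theorem follows. □

The noise in Theorem 2 may depend on $\Omega$. The leading constant $1$ cannot be lowered, because $\mathcal S_1(L)$ is optimal when every entry is observed.

## 5 Lower Bounds

Let $\Phi$ be nondecreasing. An algorithm has *factor $\Phi$* if, for every input and every benchmark, it returns with probability at least $2/3$ an atom of error at most $\Phi(\Gamma)\nu$. Theorem 1 gives the factor $C\sqrt{1+\Gamma}$ in general, and $C\sqrt{\log(2+\Gamma)}$ on nonnegative data.

We use the following theorem of [Khot *et al.*, 2007; Mossel *et al.*, 2010]. Assume the Unique Games Conjecture (UGC), and fix $q\ge2$, $\rho\in(0,1)$ and $\gamma>0$. For systems of equations $x_{w'}-x_w=l\pmod q$, it is NP-hard to distinguish satisfiable fraction at least $\rho+(1-\rho)/q-\gamma$ from satisfiable fraction at most $\Pr[Z'\ge t\mid Z\ge t]+\gamma$. Here $Z,Z'$ are $\rho$-correlated standard Gaussians, and $\Pr[Z\ge t]=1/q$. A proof of UGC has been announced [OpenAI, 2026]; we keep it as a hypothesis.

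Write $Z'=\rho Z+\sqrt{1-\rho^2}\,Z''$, with $Z''$ independent of $Z$. Since $t\ge0$, the events $Z\le t+\sqrt{1-\rho^2}$ and $Z''<-1$ have joint conditional probability at least $c\sqrt{1-\rho}$, and they force $Z'<t$. Thus there is an absolute $c_0>0$ with the following property.

**(H)** *For every fixed $q$ and every fixed $0<\zeta<c_0^2$, it is NP-hard under UGC to distinguish minimum violated fraction at most $\zeta$ from minimum violated fraction above $c_0\sqrt\zeta$.*

Equations may be repeated. After subdividing loops, we may assume that each has two distinct variables.

**Theorem 3.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider a polynomial time algorithm, and let $\Gamma$ be sufficiently large.*

*(a) If it has factor $\Phi$, then $\Phi(\Gamma)\ge c\sqrt\Gamma$.*

*(b) If it has factor $\Phi$ on nonnegative data, then $\Phi(\Gamma)\ge c(\log\Gamma)^{1/10}$.*

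Part (b) draws on three earlier ideas: cyclic gap instances [Svensson, 2013], heavy equality constraints [Ene *et al.*, 2013], and recursive partial rounding [Trevisan, 2012].

*Proof.* (a) Take $q=2$ and a system of $M$ equations. Create a row for each variable. For each equation, create a column with two observed entries, $1$ and $(-1)^l$, in the rows of its variables.

An assignment violating at most $\zeta M$ equations gives a benchmark: put $a_w=(-1)^{x_w}$, fit the satisfied columns exactly, and set the others to zero. We may take $\nu^2=2\zeta M$, so $\Gamma\le\zeta^{-1/2}$.

Conversely, the signs of the row factor of any atom define an assignment. Each violated equation contributes at least $1$ to the squared error. By (H), $2\zeta\,\Phi(\zeta^{-1/2})^2>c_0\sqrt\zeta$, which proves (a).

(b) Let $q$ be a large prime, $\zeta=q^{-5}$ and $B=q^4$. Suppose that $\Phi(4^{q^5})^2\le q/300$. Take a system of $M_0$ equations that has an assignment violating at most $K=\zeta M_0$ of them. We describe one round, applied to a subsystem of $M\ge4qK$ equations.

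*Construction.* Choose a power of two $h$ with $qK\le h^2M<4qK$, so $h<1$. The rows are pairs $(w,t)$ with $t\in\mathbb Z_{qB}$. There are two kinds of columns.

- For each equation $x_{w'}-x_w=l$ and each $k\in\mathbb Z_q$, an *equality column* has entries $1,1$ in rows $(w,kB)$ and $(w',(k+l)B)$.
- For each of the $2M$ occurrences of a variable $w$ and each $t$, a *ratio column* has entries $h,2h$ in rows $(w,t)$ and $(w,t+1)$.

Given the promised assignment, put $a_{(w,t)}=2^{(t-Bx_w)\bmod qB}$. Every column can be fitted exactly with $0\le b_j\le1$, except at most $qK$ equality columns and one ratio column per occurrence. Set $b_j=0$ on the exceptions. The squared error is at most
$$2qK+10h^2M\le12h^2M=:\nu^2 .$$
Since $\|X\|_\infty\le2^{q^5}$, $|\Omega|\le6q^5M$ and $M/K\le q^5$, we have $\Gamma\le4^{q^5}$.

Run the algorithm with $\varepsilon=h$, repeating it to amplify its success probability. It returns squared error at most $qh^2M/25$. Taking absolute values and perturbing slightly, we obtain a positive row factor $u$ with squared error $\mathcal E\le qh^2M/18$.

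*Rounding.* Put $z=\log u$. A column with data $(\alpha,\beta)$ and row values $(u_1,u_2)$ has squared error at least $(\alpha u_2-\beta u_1)^2/(u_1^2+u_2^2)$. So an equality column whose $z$-values differ by more than $1$ costs at least $1/3$. A ratio column with $z(w,t+1)-z(w,t)\le1/3$ costs at least $h^2/9$.

Choose $\omega$ uniformly in $[0,1)$ and define
$$P_w(k)=\lfloor3z(w,kB)/B+\omega\rfloor,\qquad k\in\mathbb Z_q .$$
If $P_w$ is constant, each of the $q$ consecutive blocks of $B$ ratio columns contains one with increment at most $1/3$. Each occurrence of $w$ then costs at least $qh^2/9$. Hence at most $M/2$ occurrences have constant $P_w$.

Call an equation *broken* if $P_w(k)\ne P_{w'}(k+l)$ for some $k$. Two $z$-values within distance $1$ are rounded differently with probability at most $3/B$. So the expected number of broken equations is at most
$$3qM/B+3\mathcal E\le3M/q^3+q^2K .$$

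Because $q$ is prime, a nonconstant $P_w$ has $q$ distinct cyclic shifts. Assign to such a variable the unique $x_w$ for which $P_w(\cdot+x_w)$ is lexicographically least. Each unbroken equation is then either satisfied or has two unassigned variables. Pass the latter equations, at most $M/2$ in number, to the next round.

*Conclusion.* After $O(\log q)$ rounds, fewer than $4qK$ equations remain. Assign the remaining variables arbitrarily. The expected number of violated equations is at most
$$6M_0/q^3+O(q^2K\log q)+4qK=O(q^{-3}\log q)\,M_0 .$$
For large $q$, Markov's inequality shows that the violated fraction is below $c_0q^{-5/2}=c_0\sqrt\zeta$ with probability at least $0.9$. This contradicts (H).

Thus $\Phi(4^{q^5})^2>q/300$ for every large prime $q$. Monotonicity of $\Phi$ and Bertrand's postulate give (b). □

## 6 Conclusion

Fitting magnitudes and signs separately gives a guarantee for atom selection on every pattern and every residual. On random patterns, the same algorithm reduces the factor $1+C\mu$ to an absolute constant, which tends to $1$ as the noise ratio falls and the oversampling grows. Under UGC, its dimension-free factor for signed data has the optimal order. Two questions remain open: the best exponent of $\log\Gamma$ for nonnegative data, which our bounds place between $1/10$ and $1/2$, and whether a polylogarithmic factor in $n$ is possible with no dependence on $\Gamma$.
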